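\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Reg}{\mathbf{Reg}_{\alpha,\beta}(T)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A First-Moment Analysis of Online Nonsubmodular Optimization\\
with Delayed Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
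We study online minimization of the difference between an $\alpha$-weakly
DR-submodular function and a $\beta$-weakly DR-supermodular function under
delayed bandit feedback. Yang, Wan and Zhang (2025) gave an
$\OO(n\bar d^{1/3}T^{2/3})$ bound on the $(\alpha,\beta)$-regret of delayed
bandit gradient descent, and an $\OO(n(T^{2/3}+\sqrt{dT}))$ bound for a variant
that reduces variance by blocking. Here $n$ is the dimensionality, $\bar d$ is
the average delay and $d$ is the maximum delay. We give one short,
self-contained proof of both theorems, for the same algorithms and parameters.
The key observation is that each coordinate of the gradient estimator has a
bounded first absolute moment, however small the exploration probability is.
Delays only create products of estimates from different rounds, so they never
multiply the variance. The same proof yields their full-information bound. It
also shows that the algorithm without blocking, once retuned, attains
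$\OO(n(T^{2/3}+\sqrt{\bar dT}))$, which answers a question they left open.
\end{abstract}

\section{Introduction}

Many sequential decision problems ask for a subset of a ground set, under costs
that are only approximately submodular. Online nonsubmodular optimization
\citep{lin2022} models them as a game of $T$ rounds. In round $t$ a player picks
$S_t\subseteq[n]$ and pays $f_t(S_t)$, where $f_t=\bar f_t-\underline f_t$ is
the difference between an $\alpha$-weakly DR-submodular function and a
$\beta$-weakly DR-supermodular function. Since exact minimization is
intractable, performance is measured by the $(\alpha,\beta)$-regret
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T\Big[f_t(S_t)-\Big(\frac1\alpha\bar f_t(S^\star)
-\beta\underline f_t(S^\star)\Big)\Big],
\end{equation}
where $S^\star$ minimizes $\sum_{t=1}^T f_t(S)$ over $S\subseteq[n]$. Under
delayed bandit feedback, the player learns only the number $f_t(S_t)$, and only
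after a delay $d_t\ge1$.

\citet{yang2025} give two algorithms for this setting; see
Table~\ref{tab:results}. The first, DBGD-NF, applies each gradient estimate as
soon as it arrives, and has regret $\OO(n\bar d^{1/3}T^{2/3})$. The second,
BDBGD-NF, has the decoupled bound $\OO(n(T^{2/3}+\sqrt{dT}))$, in which the
delay no longer multiplies the $T^{2/3}$ term. They explain the second bound by
variance reduction. With exploration probability $\mu$, one estimate has second
moment of order $1/\mu$, but the noise averages out over a block of rounds that
share a sampling distribution. They ask whether a decoupled bound can depend on
the average delay.

We show that no averaging of noise is needed. The estimator is large only on
rare events: in every coordinate $j$,
\[
\E\,\hat g_{t,j}^2=\OO(nL^2/\mu),\qquad\text{but}\qquad \E\,|\hat g_{t,j}|\le 2L,
\]
where $L$ bounds the losses. Projection onto the cube acts on each coordinate
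separately, so it is enough to study gradient descent on $[0,1]$. There the
triangle inequality charges one square $\hat g_{t,j}^2$ for each round, and one
product $|\hat g_{s,j}\hat g_{t,j}|$ for each pair of rounds whose waiting
periods overlap. The number of squares does not depend on the delays. Each
product has expectation at most $4L^2$, which does not depend on $\mu$. This is
the decoupling. Blocking needs no separate analysis, since it only makes an
estimate wait a little longer.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Feedback & Method & $(\alpha,\beta)$-regret bound & First stated in\\
\midrule
bandit & DBGD-NF (Theorem~\ref{thm:avg}) & $\OO(n\bar d^{1/3}T^{2/3})$ & \citet{yang2025}\\
full & DOGD-NF (Theorem~\ref{thm:full}) & $\OO(\sqrt{n\bar dT})$ & \citet{yang2025}\\
bandit & BDBGD-NF (Theorem~\ref{thm:block}) & $\OO(n(T^{2/3}+\sqrt{dT}))$ & \citet{yang2025}\\
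bandit & DBGD-NF (Theorem~\ref{thm:new}) & $\OO(n(T^{2/3}+\sqrt{\bar dT}))$ & this paper\\
\bottomrule
\end{tabular}
\caption{The bounds proved in this paper. Theorems 1--3 keep the numbers they
have in \citet{yang2025}.}
\label{tab:results}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We derive all three theorems of \citet{yang2025}, with explicit constants,
from one scalar inequality. No outside result is used.
\item We show that DBGD-NF itself attains $\OO(n(T^{2/3}+\sqrt{\bar dT}))$, a
bound that is decoupled and depends only on the average delay.
\end{itemize}

\section{Related Work}

We review the origin of the algorithms, and then the analyses of delay that are
closest to ours.

\subsection{Submodular and Nonsubmodular Optimization}

\citet{hazan2012} run gradient descent on the Lov\'asz extension
\citep{lovasz1983} of submodular losses. They introduce the importance-weighted
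estimator and obtain $\OO(nT^{2/3})$ bandit regret. \citet{elhalabi2020} show
that the same gradients approximately minimize the nonsubmodular functions
considered here. Lemma~\ref{lem:linear} is their inequality, which we reprove.
\citet{lin2022} carry it to the online setting and treat delays, with bounds in
terms of the maximum delay. The algorithms analyzed below are those of
\citet{yang2025}.

\subsection{Learning with Delayed Feedback}

Bounding the regret of delayed gradient descent by a non-delayed regret plus the
movement of the iterate is standard
\citep{mcmahan2014,quanrud2015,joulani2016,hsieh2022}, and so is working
coordinate by coordinate \citep{streeter2010}. Lemma~\ref{lem:scalar} is a
version of these arguments, and we claim no novelty for it. The fact that
importance weights cancel in the expected movement of the iterate is familiar
from delayed Exp3 \citep{cesabianchi2016,thune2019,bistritz2019}. Our
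contribution is to observe that this cancellation holds in each coordinate of
the Lov\'asz estimator, and that it replaces variance reduction entirely.

The closest proofs of decoupled bounds concern bandit convex optimization.
\citet{wan2024} introduce the blocking argument that \citet{yang2025} adapt.
They compare the iterates with an ideal non-delayed sequence, and bound the
second moments of both a block sum and the sum of all outstanding estimates.
The arXiv version of \citet{yang2025} outlines this route without including
proofs. \citet{ryabchenko2026} remove blocking and obtain a dependence on the
total delay. They use a continuous-time model, reorder the rounds by observation
time, and reduce to online linear optimization with drift penalties.
\citet{jadav2026} give an arrival-order reduction for non-concave maximization.
The proof below needs no auxiliary sequence, no reordering of rounds and no
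variance bound for sums of estimates. The shortcut relies on importance
weighting. The spherical estimator of \citet{flaxman2005} used in those works
is large on typical draws, so its first moment gives no such gain.

\section{Preliminary}

This section fixes the class of losses, the relaxation and the protocol.

\subsection{Definitions and Assumptions}

For a set function $f$, write $f(j\mid A)=f(A\cup\{j\})-f(A)$. Let
$\chi(S)\in\{0,1\}^n$ be the indicator vector of $S$. The projection
$\Pi_{[0,1]^n}$ clips each coordinate to $[0,1]$.

\begin{definition}
Let $\alpha,\beta>0$. A set function $f$ is \emph{$\alpha$-weakly DR-submodular}
if $f(j\mid A)\ge\alpha f(j\mid B)$ whenever $A\subseteq B$ and $j\notin B$. It
is \emph{$\beta$-weakly DR-supermodular} if $f(j\mid B)\ge\beta f(j\mid A)$ for
all such $A,B,j$.
\end{definition}

Every loss $f=\bar f-\underline f$ satisfies the two assumptions of
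\citet{yang2025}.

\begin{ass}\label{ass:bound}
For every $S\subseteq[n]$, we have $\bar f(S)+\underline f(S)\le L$.
\end{ass}

\begin{ass}\label{ass:dr}
Both $\bar f$ and $\underline f$ are nondecreasing and vanish at $\emptyset$.
The first is $\alpha$-weakly DR-submodular and the second is $\beta$-weakly
DR-supermodular.
\end{ass}

In particular, $|f(S)|\le L$ for every $S$.

\subsection{Lov\'asz Extension}

Given $\x\in[0,1]^n$, let $\pi$ order the coordinates so that
$x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$, with ties broken by a fixed rule. Put
$x_{\pi(0)}=1$ and $x_{\pi(n+1)}=0$, and define
\begin{equation}\label{eq:chain}
A_i=\{\pi(1),\dots,\pi(i)\},\qquad
\lambda_i=x_{\pi(i)}-x_{\pi(i+1)},\qquad
g_{\pi(i)}=f(A_i)-f(A_{i-1}),
\end{equation}
where $0\le i\le n$ in the first two formulas and $1\le i\le n$ in the third.
The $\lambda_i$ form a probability distribution on the chain
$\emptyset=A_0\subset\dots\subset A_n=[n]$. The Lov\'asz extension of $f$ at
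$\x$ is $\sum_i\lambda_if(A_i)$.

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{ass:bound} and~\ref{ass:dr}, we have $\|\g\|_1\le L$ and,
for every $S\subseteq[n]$,
\[
\sum_{i=0}^n\lambda_if(A_i)-\Big(\frac1\alpha\bar f(S)-\beta\underline f(S)\Big)
\le\ip{\g}{\x-\chi(S)}.
\]
\end{lemma}

\begin{proof}
By monotonicity, $\|\g\|_1\le\bar f([n])+\underline f([n])\le L$. Summation by
parts gives $\sum_i\lambda_if(A_i)=\ip{\g}{\x}$. For $j=\pi(i)\in S$,
Assumption~\ref{ass:dr} gives
\[
g_j=\bar f(j\mid A_{i-1})-\underline f(j\mid A_{i-1})
\le\frac1\alpha\bar f(j\mid S\cap A_{i-1})-\beta\underline f(j\mid S\cap A_{i-1}).
\]
Summed over $j\in S$, the right side telescopes. Hence
$\ip{\g}{\chi(S)}\le\frac1\alpha\bar f(S)-\beta\underline f(S)$.
\end{proof}

\subsection{Problem Setup}

The feedback of round $t$ arrives at the end of round $t+d_t-1$. It is the value
$f_t(S_t)$ in the bandit setting, and the function $f_t$ in the full-information
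setting. We write $d=\max_td_t$ and $\bar d=\frac1T\sum_td_t$. The delays and
losses are fixed before the game, as in \citet{lin2022}.
Remark~\ref{rem:adaptive} extends all results to losses that adapt to the
player's past decisions.

We write $\pi_t$, $A_{t,i}$, $\lambda_{t,i}$ and $\g_t$ for the objects in
\eqref{eq:chain} that belong to the iterate $\x_t$ and the loss $f_t$. The
symbol $\E_t$ denotes expectation given $f_1,\dots,f_t$ and $S_1,\dots,S_{t-1}$.
This conditioning determines $\x_t$ and all earlier feedback, whether or not it
has arrived.

\section{Main Results}

We first put the algorithms of \citet{yang2025} in a common form and state one
bound for that form. The bandit theorems then follow by substituting parameters.

\subsection{A Common Form of the Algorithms}

In Algorithm~\ref{alg:main}, $r_t\ge t$ is the round at whose end the estimate
$\hat\g_t$ is used. The player need not know $r_t$ in advance.

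\begin{algorithm}[ht]
\caption{Bandit gradient descent with update times $r_1,\dots,r_T$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE learning rate $\eta>0$, exploration probability $\mu\in(0,1]$, any $\x_1\in[0,1]^n$
\FOR{$t=1,\dots,T$}
\STATE Play $S_t=A_{t,i}$ with probability
$p_{t,i}=(1-\mu)\lambda_{t,i}+\frac{\mu}{n+1}$, for $0\le i\le n$
\STATE Define $\hat f_{t,i}=\mathbf 1(S_t=A_{t,i})\,f_t(S_t)/p_{t,i}$ and
$\hat g_{t,\pi_t(i)}=\hat f_{t,i}-\hat f_{t,i-1}$, to be computed on arrival
\STATE Set $\x_{t+1}=\Pi_{[0,1]^n}\big[\x_t-\eta\sum_{s:\,r_s=t}\hat\g_s\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The three algorithms are obtained as follows.\footnote{The displayed updates in
\citet{yang2025} omit the factor $\eta$, which their theorems specify. We
restore it, and we round their block size $T^{1/3}$ up to an integer.}
\begin{itemize}
\item \textbf{DBGD-NF} uses each estimate on arrival, so $r_t=t+d_t-1$.
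\item \textbf{DOGD-NF}, for full information, has the same $r_t$. It takes
$\mu=0$ and uses $\g_t$ in place of $\hat\g_t$.
\item \textbf{BDBGD-NF} splits the rounds into consecutive blocks of length $K$
and moves only at the end of a block. It uses the estimates of a block together,
once all of them have arrived. Thus $r_t$ is the number
$\max\{s+d_s-1: s\text{ is in the block of }t\}$, rounded up to a multiple
of~$K$. Each such $s$ is at most $t+K-1$, and rounding adds at most $K-1$, so
\begin{equation}\label{eq:blockdelay}
0\le r_t-t\le d+2(K-1).
\end{equation}
\end{itemize}
Updates made after the last decision do not affect the regret.

\begin{proposition}\label{prop:main}
Let $r_t\ge t$ be fixed integers, and let $D=\sum_{t=1}^T(r_t-t)$. Under
Assumptions~\ref{ass:bound} and~\ref{ass:dr}, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E[\Reg]\le2\mu LT+\frac{n}{2\eta}+\frac{4\eta n^2L^2T}{\mu}+8\eta nL^2D.
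\end{equation}
\end{proposition}

No term of \eqref{eq:main} contains both $D$ and $\mu$.

Assumptions~\ref{ass:bound} and~\ref{ass:dr} are in force in all theorems below,
and the prescribed $\mu$ is assumed to be at most $1$.\footnote{Otherwise the
stated bound exceeds $2LT$ and holds for any decisions. Indeed,
$f_t(S_t)\le L$, and the proof of Lemma~\ref{lem:linear} gives
$\frac1\alpha\bar f_t(S)-\beta\underline f_t(S)\ge-\|\g\|_1\ge-L$.}

\subsection{Results Related to the Average Delay}

The first two theorems concern the algorithms that update on arrival.

\begin{theorem}\label{thm:avg}
With $\mu=n\bar d^{1/3}T^{-1/3}$ and $\eta=1/(L\bar d^{1/3}T^{2/3})$, DBGD-NF
satisfies
\[
\E[\Reg]\le15\,Ln\bar d^{1/3}T^{2/3}.
\]
\end{theorem}

\begin{theorem}\label{thm:full}
With $\eta=\sqrt n/(L\sqrt{\bar dT})$, DOGD-NF satisfies
\[
\E[\Reg]\le\tfrac52L\sqrt{n\bar dT}.
\]
\end{theorem}

\subsection{Decoupled Results}

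The next theorem is the decoupled bound of \citet{yang2025}.

\begin{theorem}\label{thm:block}
With $K=\lceil T^{1/3}\rceil$, $\mu=nT^{-1/3}$ and
$\eta=\frac1L\min\{T^{-2/3},(dT)^{-1/2}\}$, BDBGD-NF satisfies
\[
\E[\Reg]\le23\,Ln\big(T^{2/3}+\sqrt{dT}\big).
\]
\end{theorem}

In \eqref{eq:main}, blocking can only increase $D$. Dropping it lets the average
delay replace the maximum.

\begin{theorem}\label{thm:new}
With $\mu=nT^{-1/3}$ and $\eta=\frac1L\min\{T^{-2/3},(\bar dT)^{-1/2}\}$,
DBGD-NF satisfies
\[
\E[\Reg]\le23\,Ln\big(T^{2/3}+\sqrt{\bar dT}\big).
\]
\end{theorem}

\begin{example}
\citet{yang2025} consider $\sqrt T$ rounds with delay $T/2$, all other delays
being $1$. Then $\bar d=\Theta(\sqrt T)$. Theorems~\ref{thm:avg}
and~\ref{thm:block} give $\OO(nT^{5/6})$ and $\OO(nT)$, while
Theorem~\ref{thm:new} gives $\OO(nT^{3/4})$.
\end{example}

\section{Analysis}

We prove Proposition~\ref{prop:main} and then deduce the theorems.

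\subsection{Proof of Proposition~\ref{prop:main}}

We need two lemmas. The first records the moments of one coordinate of the
estimator.

\begin{lemma}\label{lem:moments}
For every round $t$ and coordinate $j$,
\[
\E_t\,\hat g_{t,j}=g_{t,j},\qquad
\E_t\,|\hat g_{t,j}|\le2L,\qquad
\E_t\,\hat g_{t,j}^2\le4nL^2/\mu .
\]
\end{lemma}

\begin{proof}
Let $j=\pi_t(i)$. Then $\hat g_{t,j}$ equals $f_t(A_{t,i})/p_{t,i}$ with
probability $p_{t,i}$, equals $-f_t(A_{t,i-1})/p_{t,i-1}$ with probability
$p_{t,i-1}$, and is zero otherwise. The probabilities cancel in the first two
expectations, which equal $g_{t,j}$ and $|f_t(A_{t,i})|+|f_t(A_{t,i-1})|$. The
third is at most $L^2/p_{t,i}+L^2/p_{t,i-1}$, and each probability is at least
$\mu/(n+1)\ge\mu/(2n)$.
\end{proof}

The second lemma is deterministic and one-dimensional. Sums over $s<t\le r_s$
range over pairs $s,t\in[T]$. There are at most $D$ such pairs.

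\begin{lemma}\label{lem:scalar}
Let $v_1,\dots,v_T\in\mathbb R$ and $z_1,u\in[0,1]$. For all $k\ge1$, let
$h_k=\sum_{s:\,r_s=k}v_s$ and $z_{k+1}=\Pi_{[0,1]}[z_k-\eta h_k]$. Then
\[
\sum_{t=1}^Tv_t(z_t-u)\le\frac1{2\eta}+\eta\sum_{t=1}^Tv_t^2
+2\eta\sum_{s<t\le r_s}|v_sv_t| .
\]
\end{lemma}

\begin{proof}
Clipping ensures $(z_k-\eta h_k-z_{k+1})(z_{k+1}-u)\ge0$. Hence
\[
2\eta h_k(z_{k+1}-u)\le2(z_k-z_{k+1})(z_{k+1}-u)\le(z_k-u)^2-(z_{k+1}-u)^2 .
\]
Summing over $k\le\max_tr_t$ gives
\begin{equation}\label{eq:telescope}
\sum_{t=1}^Tv_t(z_{r_t+1}-u)\le\frac1{2\eta}.
\end{equation}
Step $k$ moves the iterate by at most $\eta|h_k|$, so
\begin{equation}\label{eq:drift}
\sum_{t=1}^Tv_t(z_t-z_{r_t+1})\le\eta\sum_{t=1}^T\ \sum_{s:\,t\le r_s\le r_t}|v_sv_t| .
\end{equation}
In each term of this double sum, the intervals $[s,r_s]$ and $[t,r_t]$ intersect,
since both contain $r_s$. The ordered pairs with intersecting intervals are the
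pairs $s=t$, the pairs $s<t\le r_s$, and the reversals of the latter. Adding
\eqref{eq:telescope} and \eqref{eq:drift} proves the lemma.
\end{proof}

Now let $\uu=\chi(S^\star)$. Since $|f_t|\le L$, we have
$\E_tf_t(S_t)\le\sum_i\lambda_{t,i}f_t(A_{t,i})+2\mu L$.
Lemma~\ref{lem:linear} and the unbiasedness in Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:linearize}
\E[\Reg]-2\mu LT\le\E\sum_{t=1}^T\ip{\g_t}{\x_t-\uu}
=\E\sum_{t=1}^T\ip{\hat\g_t}{\x_t-\uu}.
\end{equation}
Apply Lemma~\ref{lem:scalar} to each coordinate $j$, with $v_t=\hat g_{t,j}$ and
$z_t=x_{t,j}$ for $t\le T$. By Lemma~\ref{lem:moments}, each square has
expectation at most $4nL^2/\mu$. For $s<t$, the same lemma gives
\[
\E\,|\hat g_{s,j}\hat g_{t,j}|
=\E\big[\,|\hat g_{s,j}|\cdot\E_t|\hat g_{t,j}|\,\big]\le4L^2 .
\]
There are $T$ squares and at most $D$ pairs, so the right side of
\eqref{eq:linearize} is at most
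\[
n\Big(\frac1{2\eta}+\eta T\cdot\frac{4nL^2}{\mu}+2\eta D\cdot4L^2\Big).
\]
This is \eqref{eq:main}. \qed

\subsection{Proof of Theorems~\ref{thm:avg}, \ref{thm:block} and~\ref{thm:new}}

For Theorem~\ref{thm:avg} we have $D\le\bar dT$, and $\mu\le1$ implies
$\bar d\le T$. Dividing \eqref{eq:main} by $Ln$ leaves at most
\[
2\bar d^{1/3}T^{2/3}+\tfrac12\bar d^{1/3}T^{2/3}+4\bar d^{-2/3}T^{2/3}
+8\bar d^{2/3}T^{1/3}\le15\,\bar d^{1/3}T^{2/3}.
\]

Put $\delta=d$ for Theorem~\ref{thm:block} and $\delta=\bar d$ for
Theorem~\ref{thm:new}. In both cases $D\le(\delta+2T^{1/3})T$, by
\eqref{eq:blockdelay} in the first case and by $D\le\bar dT$ in the second.
Dividing \eqref{eq:main} by $Ln$ leaves at most
\[
2T^{2/3}+\tfrac12\big(T^{2/3}+\sqrt{\delta T}\big)+4T^{2/3}
+\big(8\sqrt{\delta T}+16T^{2/3}\big)\le23\big(T^{2/3}+\sqrt{\delta T}\big).
\]
This proves all three theorems. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

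With $\mu=0$, Lemma~\ref{lem:linear} gives
$\E[\Reg]\le\E\sum_t\ip{\g_t}{\x_t-\uu}$. Apply Lemma~\ref{lem:scalar} to each
coordinate with $v_t=g_{t,j}$. For all $s$ and $t$, we have
$\sum_j|g_{s,j}g_{t,j}|\le\|\g_s\|_1\|\g_t\|_1\le L^2$. Since $D=(\bar d-1)T$,
\[
\E[\Reg]\le\frac n{2\eta}+\eta L^2(T+2D)\le\frac n{2\eta}+2\eta L^2\bar dT
=\tfrac52L\sqrt{n\bar dT},
\]
as claimed. \qed

\begin{remark}[Adaptive losses]\label{rem:adaptive}
Suppose that $f_t$ may depend on $S_1,\dots,S_{t-1}$, so that $\uu$ is random.
The proof of Theorem~\ref{thm:full} is unchanged. In the bandit case only the
equality in \eqref{eq:linearize} is affected: its right side gains the term
$\E\sum_ju_jM_j$, where $M_j=\sum_t(\hat g_{t,j}-g_{t,j})$. The summands of
$M_j$ are martingale differences, so Lemma~\ref{lem:moments} gives
\[
\E\sum_{j=1}^nu_jM_j\le\sum_{j=1}^n\sqrt{\E M_j^2}\le n\sqrt{4nL^2T/\mu}
\le\frac n{4\eta}+\frac{4\eta n^2L^2T}{\mu}.
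\]
Thus Proposition~\ref{prop:main} and Theorems~\ref{thm:avg}, \ref{thm:block}
and~\ref{thm:new} remain true with their right sides doubled.
\end{remark}

\section{Conclusion and Future Work}

For the importance-weighted Lov\'asz estimator, the cost of exploration is
governed by the second moment and the cost of delay by the first. Keeping the
two apart proves the theorems of \citet{yang2025} together, and gives a
decoupled bound in terms of the average delay without blocking.

Two matters are not addressed here. The delay term $n\sqrt{\bar dT}$ of
Theorem~\ref{thm:new} exceeds the full-information bound by a factor $\sqrt n$.
Removing this factor would require more than the moment bounds of
Lemma~\ref{lem:moments} combined with Lemma~\ref{lem:scalar}. Also, as in the
original theorems, the learning rates are tuned using $T$ and the average or
maximum delay.

\end{document}
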